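# Limits of tempering in overparameterized Bayesian Neural Networks: a sample complexity lower bound for mean-field inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field Variational Inference (VI) for wide two-layer Bayesian Neural Networks (BNN) returns the prior unless the Kullback-Leibler (KL) term of its objective is cooled. We show that cooling cannot give it the statistical power of the posterior it approximates. We construct a classification problem in dimension $d$ that the exact tempered posterior of a ReLU network learns from $\exp(O(\sqrt{\log d}))$ observations. With as many as $d/\log d$ observations, the optimal mean-field Gaussian of a sufficiently wide network still puts nearly half of its predictive mass on the wrong label, at every temperature. The exponent of $d$ is optimal, and the failure disappears after a rotation of the inputs. The proof rests on an inequality valid for any data set: at a mean-field optimum, almost every neuron has at least the entropy of the prior, up to an error that vanishes with the width.

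## 1 Introduction

The posterior of a BNN is commonly replaced by the diagonal Gaussian that maximizes the evidence lower bound (ELBO). In wide networks this approximation can ignore the data (Coker et al., 2022). The usual remedy is to multiply the KL term by a cooling parameter $\eta$, which amounts to approximating a partially tempered posterior (Wenzel et al., 2020).

Huix et al. (2022) justified this remedy for two-layer networks with $N$ neurons and $p$ observations. They proved that the optimum collapses to the prior when $\eta=1$, and that the choice $\eta=\tau p/N$ leads to a limit in which both terms of the ELBO survive. They concluded that this scaling gives a trade-off between underfitting and overfitting. Descours et al. (2023) then obtained a law of large numbers for the training dynamics.

These results concern the objective and its optimization. Their natural strengthening would be statistical: with a well-chosen temperature, mean-field VI should learn whatever the tempered posterior learns, from a comparable number of observations. We show that this is false, even if "comparable" means polynomially related.

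Known negative results do not decide this question. Foong et al. (2020) restrict the shape of the mean-field predictive variance. For linear networks with output scale $N^{-1/2}$, Zhang and Randrianarisoa (2026) show that no power-law temperature schedule recovers both the posterior mean and the posterior variance, but one schedule does recover the mean. In linear regression, Odgers et al. (2026) show that a diagonal Gaussian can keep the prior variance along the direction $(1,\dots,1)$. Our example uses this same direction. In their model, however, the mean is exact, and cooling the prior together with the likelihood corrects the variance. In ours, the labels are not learned, and neither kind of cooling helps.

Our first contribution is an entropy inequality for maximizers of the tempered ELBO (Theorem 1). It gives a quantitative form to the observation of Huix et al. that the variational posterior does not concentrate. Our second and main contribution is the separation. On one explicit problem, mean-field VI fails at all temperatures with $d/\log d$ observations (Theorem 2), while the tempered posterior succeeds with $d^{o(1)}$ (Theorem 4). Finally, we show that $d^{1+o(1)}$ observations suffice for mean-field VI on every problem that can be fitted at a KL cost of $d^{o(1)}$ per neuron, as ours can (Theorem 5).

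Section 2 presents the model and the entropy inequality. Section 3 contains the example and the lower bound, and Section 4 the upper bounds. Two auxiliary proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$, with $d\ge 8$. We set $\sigma(t)=\max(t,0)$, $S(t)=1/(1+e^{-t})$ and $\ell=-\log S$. The letter $C$ denotes absolute constants that may change from line to line. The logistic loss $\ell$ is convex and 1-Lipschitz, and
$$\ell''(u)\le|\ell'(u)|=S(-u)\le\ell(u)\le e^{-u},\qquad e^{-|t|}\ell(u)\le \ell(u+t)\le e^{|t|}\ell(u).\tag{1}$$

## 2 The tempered ELBO and the entropy of its maximizers

Let $(x_i,y_i)_{i=1}^p$ be i.i.d. with law $\pi$ on $\mathsf X\times\{-1,1\}$, where $\mathsf X=\{x\in\mathbb R^d:\|x\|\le2\}$. The weights $w=(a_j,b_j)_{j=1}^N\in(\mathbb R\times\mathbb R^d)^N$ have the standard Gaussian prior $P_0$. The likelihood of a label $y$ is $S(yf_w(x))$, where
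$$f_w(x)=\frac\rho N\sum_{j=1}^Na_j\,\sigma(\langle b_j,x\rangle),\qquad \rho\in(0,1].$$
By homogeneity, this is the network of Huix et al. with prior variance $\rho$, written in units of the prior standard deviation. For a law $q$ on the weights, define
$$\mathrm{ELBO}_\eta(q)=-\sum_{i=1}^p\mathbb E_q\,\ell(y_if_w(x_i))-\eta\,\mathrm{KL}(q|P_0),\qquad \eta=\tau p/N .$$
Here $\tau>0$ is arbitrary and may depend on all other parameters.

The maximizer over all laws is the tempered posterior $P_\eta\propto P_0\prod_iS(y_if_w(x_i))^{1/\eta}$. The cold posteriors of Wenzel et al. (2020), which also temper the prior, correspond to $\rho=\eta\le1$. Mean-field VI maximizes over the family $\mathscr F_{\rm mf}$ of Gaussians with diagonal covariance. A maximizer exists because the KL term is coercive in the Gaussian parameters.

Since $\mathbb E_{P_0}\ell(yf_w(x))\le3$, a maximizer $q^\star$ over any family containing $P_0$ satisfies
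$$-\mathrm{ELBO}_\eta(q^\star)\le3p,\qquad \mathrm{KL}(q^\star|P_0)\le3N/\tau.\tag{2}$$

We measure performance by the mass that the posterior predictive gives to the wrong label, and by the expected test loss:
$$\mathrm{Err}(q)=\int\mathbb E_q\,S(-yf_w(x))\,\mathrm d\pi(x,y),\qquad \mathrm{NLL}(q)=\int\mathbb E_q\,\ell(yf_w(x))\,\mathrm d\pi(x,y).$$
The prior has $\mathrm{Err}(P_0)=1/2$. By Jensen's inequality, both $\mathrm{NLL}(q)$ and the log loss of the posterior predictive are at least $-\log(1-\mathrm{Err}(q))$.

For $q\in\mathscr F_{\rm mf}$, let $m_{j,n}$ and $s_{j,n}$ be the means and standard deviations of neuron $j$. The index $n=0$ refers to $a_j$, and $1\le n\le d$ to the coordinates of $b_j$. The entropy of the neuron minus that of its prior, and its KL divergence from the prior, are
$$h_j=\sum_{n=0}^d\log s_{j,n},\qquad K_j=\frac12\sum_{n=0}^d\big(m_{j,n}^2+s_{j,n}^2-1\big)-h_j .$$
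Using $\log s\le s-1$, we get $2K_j\ge\sum_n[m_{j,n}^2+(s_{j,n}-1)^2]$. Hence
$$\max\Big\{(\mathbb E a_j^2)^{1/2},\ \|\mathbb Eb_j\|,\ \max_ns_{j,n}\Big\}\le1+\sqrt{2K_j}\le\sqrt{3(1+K_j)}.\tag{3}$$

**Theorem 1.** *For any sample, let $q^\star$ maximize $\mathrm{ELBO}_\eta$ over $\mathscr F_{\rm mf}$, and let $\Lambda$ satisfy $-\mathrm{ELBO}_\eta(q^\star)\le\eta N\Lambda/\rho$. Then every neuron with $1+K_j\le N/24$ satisfies*
$$h_j\ge-C\Lambda(1+K_j)^2/N .$$

For $\rho=1$, (2) allows $\Lambda=3/\tau$. When $N$ is large, all but a fraction $3/(\tau N^{1/3})$ of the neurons then have $h_j\ge -C/(\tau N^{1/3})$, whatever $p$ and $d$ are. Such a neuron can shrink some variances only by inflating others.

The proof first uses the balance between the layers of a ReLU network. This argument is familiar for weight decay (Neyshabur et al., 2015) and for exact posteriors (Kobialka et al., 2026). We then compare the neuron with one drawn from the prior.

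*Proof.* Let $\xi_i=\rho y_ia_j\sigma(\langle b_j,x_i\rangle)/N$ and $u_i=y_if_w(x_i)-\xi_i$. These variables are independent under $q^\star$. Set
$$L(c)=\sum_{i=1}^p\mathbb E\,\ell(u_i+c\,\xi_i).$$
Multiplying either $a_j$ or $b_j$ by $c>0$ keeps the law in $\mathscr F_{\rm mf}$ and turns the data term into $L(c)$. Stationarity at $c=1$ in these two directions gives
$$-L'(1)=\eta\,(m_{j,0}^2+s_{j,0}^2-1)=\eta\sum_{n=1}^d(m_{j,n}^2+s_{j,n}^2-1).$$
Averaging the two expressions yields $-L'(1)=\eta(K_j+h_j)$.

Define $\tilde L$ like $L$, with neuron $j$ drawn from the prior. Then $\tilde L(0)=L(0)$, and $\tilde L'(0)=0$ because the new output weight is centered. Optimality gives $L(1)+\eta K_j\le\tilde L(1)$. Therefore, by Taylor's formula,
$$-\eta h_j\le\big[\tilde L(1)-\tilde L(0)\big]+\big[L(0)-L(1)+L'(1)\big]\le\tfrac12\sup_{[0,1]}\tilde L''+\tfrac12\sup_{[0,1]}L''.\tag{4}$$

By (3), we have $|\xi_i|\le6\rho(1+K_j)W/N\le W/4$, where $W=(1+|Z|)(1+|Z'|)$ for independent standard Gaussians $Z,Z'$. Since $W\le2+Z^2+Z'^2$, it follows that
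$$\mathbb E|\xi_i|\le1,\qquad \mathbb E\big[\xi_i^2e^{|\xi_i|}\big]\le C\rho^2(1+K_j)^2/N^2 .$$
The same bounds hold for the prior neuron. By (1) and independence, both suprema in (4) are at most $CL(0)\rho^2(1+K_j)^2/N^2$.

Finally, Jensen's inequality in $\xi_i$ and (1) give $L(1)\ge e^{-1}L(0)$. Also $L(1)\le\eta N\Lambda/\rho$. Inserting these bounds in (4) and using $\rho\le1$ completes the proof. ∎

## 3 A problem on which every temperature fails

Fix $\varepsilon\in(0,1/4)$ and an even dimension $d=2D$. Set
$$r=\lceil\sqrt{\log d}\,\rceil,\qquad k=2\lceil2r/\varepsilon\rceil,\qquad v=D^{-1/2}(e_1+\dots+e_D).$$
Let $\alpha_0=0$, and $\alpha_l=32^{-l}$ for $1\le l\le k$. We define $\pi_d$ as the law of
$$x_{l,n}=v+\alpha_le_n,\qquad y=(-1)^l,$$
where $(l,n)$ is uniform on $\{0,\dots,k\}\times\{D+1,\dots,d\}$. An input is a fixed template perturbed in one random coordinate, and its label depends only on the size of the perturbation. We call $l$ the level of the input.

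**A1.** *The data law is $\pi_d$, the sample size satisfies $e^{100k}\le p\le d/\log d$, and $N\ge p^6$.*

Note that $e^{100k}=\exp(O(\sqrt{\log d}/\varepsilon))=d^{o(1)}$. Below, $o(1)$ refers to $d\to\infty$ with $\varepsilon$ fixed, uniformly in all other quantities.

**Theorem 2.** *Assume A1 with $d\ge d_0(\varepsilon)$. Suppose that $v$ is one of the training inputs, which has probability at least $1-e^{-p/(k+1)}$. Then for every $\eta>0$ and every $\rho\in(0,1]$, every maximizer $q^\star$ of $\mathrm{ELBO}_\eta$ over $\mathscr F_{\rm mf}$ satisfies*
$$\mathrm{Err}(q^\star)\ge\tfrac12-\varepsilon .$$

The bound holds for all $(\eta,\rho)$ at once, so it covers any way of tuning them, including on test data.

The mechanism is as follows. Most test inputs involve a coordinate that was never observed, whose weights still follow the prior. The perturbation then adds Gaussian noise of size $\alpha_l$ to each preactivation. Telling very small noise levels apart requires neurons for which $\langle b_j,v\rangle$ is concentrated near the kink of the ReLU. A diagonal Gaussian can achieve this only by shrinking most of its first $D$ variances, and Theorem 1 rules that out.

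*Proof.* Call $n>D$ *seen* if some training input has a nonzero $n$-th coordinate. At most $p$ coordinates are seen, so a fraction $1-o(1)$ of them are unseen.

**Step 1: a bound on the objective.** Let $u$ be the sum of the $e_n$ over seen $n$. A training input $x$ of level $l$ has $\langle v,x\rangle=1$ and $\langle u,x\rangle=\alpha_l$.

The piecewise linear interpolant of the points $(\alpha_l,(-1)^l)$ has slopes at most $2\cdot32^k$ in absolute value. On $[0,\alpha_1]$ it therefore equals $1+\sum_{l\ne1}c_l\,\sigma(\alpha-\alpha_l)$, with $|c_l|\le4\cdot32^k$. Thus
$$g(x)=\sigma(\langle v,x\rangle)+\sum_{l\ne1}c_l\,\sigma(\langle u-\alpha_lv,x\rangle)$$
satisfies $g(x_i)=y_i$ for all $i$. This network has at most $k+1$ neurons. Once its hidden weights are normalized, its absolute output weights sum to at most
$$1+4k\,32^k\sqrt{p+1}\le B:=p^{0.55}.$$

For $M\ge0$, apply Lemma 6 of the appendix to $Mg$. Since $\ell(t)\le e^{-t}$, $2^{k+2}\le p$ and $16B/N\le1/2$, comparing $q^\star$ with the resulting law gives
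$$-\mathrm{ELBO}_\eta(q^\star)\le p^2e^{-M/2}+\eta NMB/\rho .$$
We choose
$$M=\max\Big\{0,\ 2\log\frac{\rho p^2}{\eta N}\Big\},\qquad\Lambda=1+MB .$$
Using (3) for the last inequality, we obtain
$$-\mathrm{ELBO}_\eta(q^\star)\le\frac{\eta N\Lambda}\rho,\qquad\frac\rho N\sum_jK_j\le\Lambda,\qquad\frac{\rho^2}N\sum_j\mathbb Ea_j^2\le6\Lambda.\tag{5}$$

**Step 2: unseen coordinates.** Fix an unseen $n$. The data term does not depend on $(m_{j,n},s_{j,n})$, so this pair equals $(0,1)$ for all $j$. With $\beta_j=\langle b_j,v\rangle$, we can then write
$$X_l:=f_w(x_{l,n})-f_w(v)=\frac\rho N\sum_ja_j\big[\sigma(\beta_j+\alpha_lZ_j)-\sigma(\beta_j)\big].$$
The $Z_j$ are standard Gaussians, and all the variables $a_j,\beta_j,Z_j$ are independent. By (5),
$$\mathbb E|X_l|\le\sqrt{6\Lambda},\qquad\operatorname{Var}X_l\le6\Lambda/N.\tag{6}$$

**Step 3: very low temperatures.** Suppose that $M>p^{0.6}$. Then $\eta N/\rho=p^2e^{-M/2}$. Since $(v,1)$ is in the sample, (5) gives $\mathbb E\,\ell(f_w(v))\le p^2\Lambda e^{-M/2}$. As $\ell(t)\ge e^{-t}/2$ for $t\ge0$, Markov's inequality yields
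$$\mathbb P\big(f_w(v)\le M/4\big)\le2p^2\Lambda e^{-M/4}=o(1).$$
By (6), $\mathbb E|X_l|/M\le\sqrt{12B/M}=o(1)$. Hence, for each level and each unseen $n$, we have $f_w(x_{l,n})\ge M/8$ with probability $1-o(1)$.

The odd levels have label $-1$ and total mass $k/(2k+2)$. So $\mathrm{Err}(q^\star)\ge1/2-o(1)$, which proves the theorem in this case. From now on $M\le p^{0.6}$, and therefore $\Lambda\le2p^{1.15}$.

**Step 4: light neurons cannot concentrate along $v$.** Call neuron $j$ *light* if $K_j\le p^{2.4}$. For a light neuron, Theorem 1 gives $h_j\ge-Cp^{5.95}/N\ge-1$, and (3) gives $\max_n s_{j,n}\le p^{1.25}$.

Let $\bar s_j^2=\operatorname{Var}\beta_j=D^{-1}\sum_{n=1}^Ds_{j,n}^2$. By concavity of the logarithm, the first $D$ input coordinates contribute at most $D\log\bar s_j$ to $h_j$. Unseen coordinates contribute zero, and at most $p+1$ coordinates remain. Thus
$$-1\le h_j\le D\log\bar s_j+1.25\,(p+1)\log p .$$
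Since $p\log p\le d=2D$, we conclude that $\bar s_j\ge e^{-3}$ for large $d$.

**Step 5: the mean increment is nearly a polynomial.** We have
$$\mathbb EX_l=\frac\rho N\sum_jm_{j,0}\,\psi_j(\alpha_l^2),\qquad\psi_j(t)=\mathbb E\big[\sigma(\beta_j+\sqrt t\,Z_j)-\sigma(\beta_j)\big].$$
Here $|\psi_j|\le1$ on $[0,1]$ and $|m_{j,0}|\le\sqrt{2K_j}$. By (5), the neurons that are not light contribute at most $\sqrt2\,\Lambda/p^{1.2}=o(1)$.

Now let $j$ be light. The derivative $\psi_j'(t)$ is half the density of $\mathcal N(0,\bar s_j^2+t)$ at the point $\mathbb E\beta_j$. By Fourier inversion,
$$\psi_j'(t)=\frac1{4\pi}\int_{\mathbb R}\cos(\omega\,\mathbb E\beta_j)\,e^{-(\bar s_j^2+t)\omega^2/2}\,\mathrm d\omega .$$
Differentiating $r$ more times gives, for $t\ge0$,
$$|\psi_j^{(r+1)}(t)|\le\frac{\sqrt2}{4\pi}\,\Gamma(r+\tfrac12)\,\bar s_j^{-2r-1}\le r!\,e^{6r+3}.$$
So $\psi_j(t)$ is within $(e^6t)^{r+1}$ of its Taylor polynomial of degree $r$ at $0$. For $t=\alpha_l^2=1024^{-l}$ with $l>r$, this error is at most $1024^{-r^2}\le d^{-6}$.

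By (5), $\rho N^{-1}\sum_j|m_{j,0}|\le\sqrt{6\Lambda}\le d$. Summing over the neurons and using the variance bound in (6), we obtain a polynomial $T$ of degree at most $r$ such that
$$\max_{r<l\le k}\ \mathbb E\big|X_l-T(\alpha_l^2)\big|=o(1).\tag{7}$$

**Step 6: counting oscillations.** Let $F(t)=\mathbb E\,S\big(f_w(v)+T(t)\big)$. By (7), for $l>r$ and unseen $n$, the predictive probability of the label $+1$ at $x_{l,n}$ is $F(\alpha_l^2)+o(1)$.

The function $F$ is an increasing function of $T$ with values in $[0,1]$. The polynomial $T$ has at most $r$ intervals of monotonicity. Hence the total variation of $F$ is at most $r$.

Group the levels in pairs $(2i-1,2i)$. At least $(k-r-1)/2$ pairs lie above $r$. Up to $o(1)$, the two errors in such a pair sum to
$$F(\alpha_{2i-1}^2)+1-F(\alpha_{2i}^2)\ge1-\big|F(\alpha_{2i}^2)-F(\alpha_{2i-1}^2)\big| .$$
The pairs span disjoint intervals, so these absolute differences sum to at most $r$. Averaging over levels and unseen coordinates gives
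$$\mathrm{Err}(q^\star)\ge\frac{(k-r-1)/2-r}{k+1}-o(1)=\frac12-\frac{3r+2}{2(k+1)}-o(1).$$
Since $k\ge4r/\varepsilon$, the right-hand side is at least $\frac12-\frac{5\varepsilon}8-o(1)$. ∎

## 4 Regimes in which learning succeeds

In this section $\rho=1$. Both upper bounds follow from one oracle inequality, proved in Appendix B. Rademacher bounds for KL balls of infinitely wide networks appear in Chen et al. (2020) and Takakura and Suzuki (2024). Vaintrob and Hänni (2026) relate the KL cost per neuron to learnability, up to polynomial factors in $d$. We need a version for finitely many unbounded neurons that loses only a logarithm of $d$.

**Proposition 3.** *Let $\tau\le1$, and let $q^\star$ maximize $\mathrm{ELBO}_\eta$ over a family $\mathscr F$ containing $P_0$. For any $\pi$ and any $q\in\mathscr F$ that does not depend on the sample,*
$$\mathbb E\,\mathrm{Err}(q^\star)\le\mathrm{NLL}(q)+\frac\tau N\,\mathrm{KL}(q|P_0)+C\Big(\frac{\log d}{\tau\sqrt p}\Big)^{1/2}.$$

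We first apply it to $\pi_d$, in the same range of $p$ and $N$ as Theorem 2.

**Theorem 4.** *Assume A1 and let $\eta=\tau p/N$ with $\tau=e^{-8k}$. The expected error is $o(1)$ for each of the following:*

*(i) the tempered posterior $P_\eta$;*

*(ii) any ELBO maximizer over Gaussians with independent neurons and a full covariance matrix for each neuron;*

*(iii) any ELBO maximizer over $\mathscr F_{\rm mf}$, after all inputs are multiplied by a fixed orthogonal matrix $O$ with $Ov=e_1$.*

*Proof.* We construct a comparison law $q^\circ$ under which all the $a_j$ and $b_j$ are independent. Let $N_1=\lfloor N/(3k)\rfloor$ and $(\gamma_1,\gamma_2,\gamma_3)=(1,-2,1)$. For each $l\in\{1,\dots,k\}$ and $i\in\{1,2,3\}$, take $N_1$ neurons with
$$a_j\sim\mathcal N\Big(\frac{\sqrt{2\pi}\,kN(-1)^l\gamma_i}{N_1\alpha_l},\,1\Big),\qquad b_j\sim\mathcal N\big(0,\ I+(i^2\alpha_l^2-1)vv^\top\big).$$
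The other neurons follow the prior.

The squared means of the $a_j$ are at most $Ck^4\,1024^k$, and $1024<e^7$. For large $d$, it follows that
$$\mathrm{KL}(q^\circ|P_0)\le Ne^{7k},\qquad \sup_{x\in\mathsf X}\operatorname{Var}_{q^\circ}f_w(x)\le e^{7k}/N .$$

Since $\mathbb E\,\sigma(sZ)=s/\sqrt{2\pi}$ for $s\ge0$, the mean output at level $l'$ is
$$\mathbb E_{q^\circ}f_w(x_{l',n})=k\sum_{l=1}^k(-1)^l\varphi(\alpha_{l'}/\alpha_l),\qquad\varphi(t)=\sqrt{1+t^2}-2\sqrt{4+t^2}+\sqrt{9+t^2}.$$
The number $\varphi(t)$ is a second difference of $s\mapsto\sqrt{s^2+t^2}$. It therefore equals $t^2(s^2+t^2)^{-3/2}$ for some $s\in[1,3]$, which gives $0\le\varphi(t)\le\min(t^2,1/t)$. Also $\varphi(1)>0.1$. For $l'\ge1$, we deduce
$$(-1)^{l'}\,\mathbb E_{q^\circ}f_w(x_{l',n})\ge k\Big(0.1-\frac1{31}-\frac1{1023}\Big)\ge\frac k{20}.$$
At level $0$ the mean output is zero. Hence
$$\mathrm{NLL}(q^\circ)\le\frac{\log2}{k+1}+e^{-k/20}+(e^{7k}/N)^{1/2}=o(1).$$

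The other two terms in Proposition 3 are at most $e^{-k}$ and $Cke^{-21k}$. This proves (i) and (ii). For (iii), replace each $b_j$ by $Ob_j$. The law becomes diagonal, its KL divergence is unchanged, and its predictions on the rotated inputs are those of $q^\circ$ on the original ones. ∎

The next result shows that the exponent of $d$ in Theorem 2 cannot be increased.

**Theorem 5.** *Let $\pi$ be any law on $\mathsf X\times\{-1,1\}$, and let $\kappa\ge1$ and $\delta\in(0,1)$. Let $Q$ be a law on networks of some width $N'$ with $\mathrm{KL}(Q|P_0)\le\kappa N'$. If*
$$\tau=\frac{\delta}{\kappa\sqrt d},\qquad p\ge\frac{\kappa^2d\log^2d}{\delta^6},\qquad N\ge p^2,$$
*then any ELBO maximizer $q^\star$ over $\mathscr F_{\rm mf}$ satisfies $\mathbb E\,\mathrm{Err}(q^\star)\le\mathrm{NLL}(Q)+C\delta$.*

*Proof.* The Cauchy-Schwarz inequality and Talagrand's inequality, stated in Appendix B, give
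$$A:=\frac1{N'}\sum_j\mathbb E_Q\,|a_j|\,\|b_j\|\le(1+\sqrt{2\kappa})(\sqrt d+\sqrt{2\kappa})\le6\kappa\sqrt d .$$
Let $\bar f=\mathbb E_Qf_w$. Reweighting the neurons by $|a_j|\|b_j\|/A$ shows that $\bar f(x)=A\,\mathbb E[s\,\sigma(\langle u,x\rangle)]$, for a random sign $s$ and a random unit vector $u$.

We use Maurey's sampling argument, as in Barron (1993). Average $J=\lceil36\kappa^2d/\delta^2\rceil$ independent copies of $As\,\sigma(\langle u,\cdot\rangle)$. The expected squared distance to $\bar f$ in $L^2(\pi)$ is at most $4A^2/J$. So some realization $g$ satisfies $\|g-\bar f\|_{L^2(\pi)}\le2\delta$.

The assumptions give $N\ge J$ and $J(1+A)/N\le C\delta^2$. By Lemma 6 there is $q\in\mathscr F_{\rm mf}$ with $\tau\,\mathrm{KL}(q|P_0)/N\le6\delta$ and $\mathbb E_q|f_w(x)-g(x)|\le C\delta$ on $\mathsf X$. Since $\ell$ is convex and 1-Lipschitz, $\mathrm{NLL}(q)\le\mathrm{NLL}(Q)+C\delta$. Proposition 3 concludes the proof, because $\log d/(\tau\sqrt p)\le\delta^2$. ∎

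Taking $Q=q^\circ$ and $\kappa=e^{7k}$ shows that mean-field VI learns $\pi_d$ from $d^{1+o(1)}$ observations, which matches Theorem 2.

More generally, (2) allows $Q$ to be any tempered posterior with parameter $\tau_0\le1$, with $\kappa=3/\tau_0$. So whenever the tempered posterior attains a small test NLL with $\tau_0\ge d^{-o(1)}$, mean-field VI attains a small error from $d^{1+o(1)}$ observations.

## 5 Conclusion

The scaling $\eta=\tau p/N$ balances the two terms of the ELBO, but no temperature removes the statistical cost of a diagonal covariance. On problems that can be fitted at a KL cost of $d^{o(1)}$ per neuron, the tempered posterior needs $d^{o(1)}$ observations, while overparameterized mean-field VI needs $d^{1+o(1)}$ in the worst case. On our example, the gap is closed by a full covariance within each neuron or by a change of basis.

The lower bound is asymptotic, and we did not optimize its constants or the width requirement $N\ge p^6$. It concerns global maximizers over all diagonal Gaussians, so it does not describe early stopping or constrained variances. It bounds predictive probabilities and log loss. It does not bound the accuracy of the most probable label, which could depend on vanishing deviations from $1/2$.

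## A Technical result

**Lemma 6.** *Let $g=\sum_{j=1}^Jc_j\,\sigma(\langle u_j,\cdot\rangle)$ with $\|u_j\|=1$ and $\sum_j|c_j|\le A$. Let $N\ge\max(J,8)$ and $\rho\in(0,1]$. There is $q\in\mathscr F_{\rm mf}$ with $\mathrm{KL}(q|P_0)\le NA/\rho$ such that, for all $x\in\mathsf X$,*
$$\mathbb E_q|f_w(x)-g(x)|\le C\sqrt{J(1+A)/N},\qquad\mathbb E_q\,e^{\pm(f_w(x)-g(x))}\le2^{J+1}e^{16A/N}.$$

*Proof.* Let $t_j=(N|c_j|/\rho)^{1/2}$. Give neuron $j\le J$ the mean $(\operatorname{sign}(c_j)t_j,\ t_ju_j)$, give the other neurons mean zero, and take all variances equal to one. Then $\mathrm{KL}(q|P_0)=\sum_jt_j^2\le NA/\rho$.

Write $a_j=\mathbb Ea_j+Z_j$ and $\langle b_j,x\rangle=\langle\mathbb Eb_j,x\rangle+\|x\|Z_j'$, with independent standard Gaussians $Z_j,Z_j'$. For $j\le J$, the contribution of neuron $j$ to $f_w(x)$ differs from $c_j\sigma(\langle u_j,x\rangle)$ by at most
$$2\sqrt{|c_j|/N}\,\big(|Z_j|+|Z_j'|\big)+\frac{2|Z_jZ_j'|}N\le\frac{16|c_j|}N+\frac{Z_j^2+Z_j'^2}4 .$$
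Summed over $j\le J$, the left-hand side has expectation at most $4\sqrt{JA/N}+2J/N$. The exponential of the summed right-hand side has expectation at most $2^Je^{16A/N}$.

The remaining neurons are independent of these. Given their hidden weights, their total contribution is a centered Gaussian with variance at most $4N^{-2}\sum_{j>J}Z_j'^2$. Its mean absolute value is thus at most $2/\sqrt N$. Its exponential moments of order $\pm1$ are at most $(1-4/N^2)^{-N/2}\le2$. ∎

## B Proof of Proposition 3

Let $\epsilon_1,\dots,\epsilon_p$ be independent random signs. Besides symmetrization, we use three classical inequalities.

- *Talagrand (1996).* Any law $q$ can be coupled with the standard Gaussian $P_0$ so that $w\sim q$, $z\sim P_0$ and $\mathbb E\|w-z\|^2\le2\,\mathrm{KL}(q|P_0)$.
- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\phi_i$ are 1-Lipschitz and vanish at $0$, $\mathcal T\subset\mathbb R^p$ is bounded and $\nu\ge1$, then $\mathbb E\sup_{t\in\mathcal T}|\sum_i\epsilon_i\phi_i(t_i)|^\nu\le2^\nu\,\mathbb E\sup_{t\in\mathcal T}|\sum_i\epsilon_it_i|^\nu$.
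- *Khintchine-Kahane.* For $\nu\ge2$, $(\mathbb E\|\sum_i\epsilon_ix_i\|^\nu)^{1/\nu}\le\sqrt\nu\,(\sum_i\|x_i\|^2)^{1/2}$.

Define the generalization gap
$$\Delta(w)=\int S(-yf_w(x))\,\mathrm d\pi-\frac1p\sum_iS(-y_if_w(x_i))\in[-1,1].$$
By (1) and optimality, $\mathrm{Err}(q^\star)\le-\mathrm{ELBO}_\eta(q)/p+\mathbb E_{q^\star}\Delta$. The first term has expectation $\mathrm{NLL}(q)+\tau\,\mathrm{KL}(q|P_0)/N$. It remains to bound the second.

For $R\ge1$, let $\mathcal B(z)=\{w:\|w-z\|^2\le NR^2\}$. By (2), Talagrand's inequality and Markov's inequality,
$$\mathbb E_{q^\star}\Delta\le\frac6{\tau R^2}+\int\sup_{w\in\mathcal B(z)}|\Delta(w)|\,\mathrm dP_0(z).\tag{8}$$
Set $G(b)=p^{-1}\sum_i\epsilon_i\sigma(\langle b,x_i\rangle)$. For fixed $z$, symmetrization and contraction, applied to $t\mapsto S(-y_it)-1/2$, give
$$\mathbb E\sup_{\mathcal B(z)}|\Delta|\le C\,\mathbb E\sup_{w\in\mathcal B(z)}\Big(\frac1N\sum_ja_j^2\Big)^{1/2}\Big(\frac1N\sum_jG(b_j)^2\Big)^{1/2}.\tag{9}$$
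Write $z=(z_j,\zeta_j)_{j\le N}$ with $z_j\in\mathbb R$ and $\zeta_j\in\mathbb R^d$. The first factor in (9) is at most $R+(N^{-1}\sum_jz_j^2)^{1/2}$, whose mean under $P_0$ is at most $2R$.

For the second factor, let $\nu=\log d>2$ and
$$H(\zeta)=\sup\{|G(s\zeta+u)|:0\le s\le1,\ \|u\|\le1\}.$$
Put $t=\|b-\zeta\|$. Homogeneity gives $|G(b)|\le(1+t)H(\zeta)$. If $t\ge\|\zeta\|$, it also gives $|G(b)|\le2tH(0)$. Using the first bound only when $t<\|\zeta\|$, we get
$$|G(b)|\le2tH(0)+(1+t)^{1-2/\nu}(1+\|\zeta\|)^{2/\nu}H(\zeta).$$
Since $H(0)\le H(\zeta)$, Hölder's inequality bounds the second factor in (9) by $4RU$, where
$$U=\Big(\frac1N\sum_j(1+\|\zeta_j\|)^2H(\zeta_j)^\nu\Big)^{1/\nu}.$$

Let $V=p^{-1}\sum_i\epsilon_ix_i$ and $\zeta\sim\mathcal N(0,I_d)$. We apply contraction, then the Cauchy-Schwarz inequality in $\zeta$, then the Khintchine-Kahane inequality:
$$\mathbb EU^\nu\le2^\nu\,\mathbb E\big[(1+\|\zeta\|)^2(|\langle\zeta,V\rangle|+\|V\|)^\nu\big]\le Cd\,(C\sqrt\nu)^\nu\,\mathbb E\|V\|^\nu\le Cd\,(C\nu/\sqrt p)^\nu .$$
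As $d^{1/\nu}=e$, we obtain $\mathbb EU\le C\log d/\sqrt p$. The variable $U$ is independent of the $z_j$, so (8) and (9) yield
$$\mathbb E\big[\mathbb E_{q^\star}\Delta\big]\le\frac6{\tau R^2}+\frac{CR^2\log d}{\sqrt p}.$$
Choose $R^4=\sqrt p/(\tau\log d)$. If this value is at least one, the claimed bound follows. Otherwise $\log d/(\tau\sqrt p)>1$, and the claim holds because $\mathrm{Err}\le1$. ∎
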